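\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\id}{\mathrm{id}_D}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title[Permutation-invariant optimizers: a short proof]{Permutation-Invariant Optimizers for the Parisi Formula of Convex Models: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a permutation-invariant vector spin glass with bounded spins, convex covariance and self-overlap correction. Issa showed that its Parisi formula can be restricted to permutation-invariant paths. He also showed that the restricted formula has a unique maximizer when the covariance depends only on the diagonal of the overlap. We give a short proof of both results. The second one requires excluding a degenerate case in which all spins vanish.

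The restriction to invariant paths is deduced from the statement of the Parisi formula, one application of the Cauchy--Schwarz inequality, and the fact that a bounded nondecreasing function is determined by its moments. The deduction involves no Hamilton--Jacobi equation, no enriched free energy and no analysis of the Gibbs measure. It applies to any group of orthogonal symmetries.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Preamble}

Fix an integer $D\ge2$ and a probability measure $P_1$ on the closed unit ball of $\R^D$. A configuration is a matrix $\sigma\in\R^{D\times N}$, whose columns are independent under $P_N=P_1^{\otimes N}$. We write $a^*$ for the transpose of a matrix, $a\cdot b$ for the entrywise scalar product and $|a|$ for the associated norm. The space $S^D$ of symmetric matrices is ordered by the positive semi-definite cone $S^D_+$.

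Call a function $\xi:\R^{D\times D}\to\R$ \emph{admissible} if it is given by an absolutely convergent power series, vanishes at $0$, is convex on $S^D_+$, and if for every $N$ there is a centered Gaussian process $H^\xi_N$ on $\R^{D\times N}$ with
\[
\E\big[H^\xi_N(\sigma)H^\xi_N(\tau)\big]=N\xi\Big(\frac{\sigma\tau^*}{N}\Big).
\]
Admissible functions form a convex cone. The free energy with self-overlap correction is
\begin{equation}\label{e.F}
\overline F_N(\xi)=-\frac1N\E\log\int\exp\Big(\sqrt2H_N^\xi(\sigma)-N\xi\Big(\frac{\sigma\sigma^*}{N}\Big)\Big)\d P_N(\sigma).
\end{equation}
The quantity written $\overline F_N(t)$ in \cite{I} is our $\overline F_N(t\xi)$. Our normalizations cost nothing. A compactly supported $P_1$ can be rescaled into the unit ball, and a constant added to $\xi$ shifts both sides of each formula below by the same amount.

Let $\cQ$ be the set of bounded, right-continuous, nondecreasing paths $q:[0,1)\to S^D_+$. Let $\cQ_{\le1}$ consist of those with $|q(u)|\le1$ for all $u$, and let $\cQ(\R_+)$ be the analogue of $\cQ$ for paths with values in $\R_+$. For $p,q,r\in\cQ$, set
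\[
\cJ_\xi(q,r)=\psi(q)-\langle q,r\rangle_{L^2}+\int_0^1\xi(r),
\qquad
\sP_\xi(p)=\cJ_\xi(\nabla\xi(p),p).
\]
Here $\psi$ is the cascade transform of $P_1$, whose definition is recalled in Section~\ref{s.functional}. Our starting point is the Parisi formula.

\begin{theorem}[\cite{CM}]\label{t.parisi}
For every admissible $\xi$, the limit $f(\xi)=\lim_{N\to\infty}\overline F_N(\xi)$ exists, and
\begin{equation}\label{e.supinf}
f(\xi)=\sup_{q\in\cQ}\inf_{r\in\cQ}\cJ_\xi(q,r).
\end{equation}
If $\xi$ is strongly convex on $S^D_+$, then also
\begin{equation}\label{e.classical}
f(\xi)=\sup_{p\in\cQ_{\le1}}\sP_\xi(p).
\end{equation}
\end{theorem}

Identity \eqref{e.supinf} is \cite[Theorem~1.1]{CM}. Identity \eqref{e.classical} is the classical form of the formula \cite[Proposition~8.1]{CM}, stated with the bound $|p|\le1$ as in \cite[Theorem~1.1]{CI}. These references assume less than strong convexity, but we need no other case. For any admissible $\xi$, a \emph{Parisi path} of $\xi$ is a path $p\in\cQ_{\le1}$ with $\sP_\xi(p)=f(\xi)$.

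An orthogonal matrix $g$ is a \emph{symmetry} of $(\xi,P_1)$ if it preserves $P_1$ and $\xi(gag^*)=\xi(a)$ for all $a$. The model is \emph{permutation-invariant} if every permutation matrix is a symmetry.

\subsection{Main results}

We reprove Theorems~1.2 and~1.3 of Issa \cite{I}, and keep their numbers. Let $\mathbf 1_D$ be the $D\times D$ matrix of ones. For two numbers, or two scalar paths, put
\[
(p_1,p_2)^\perp=p_1\Big(\id-\frac{\mathbf 1_D}{D}\Big)+p_2\frac{\mathbf 1_D}{D}.
\]

\begin{theorem}\label{t.matrix}
Let $\xi$ be admissible and let $(\xi,P_1)$ be permutation-invariant. For every $t\ge0$,
\begin{multline}\label{e.matrix}
f(t\xi)=\sup_{p_1,p_2}\inf_{r_1,r_2}\bigg\{\psi\big((p_1,p_2)^\perp\big)-\langle p_1,r_1\rangle_{L^2}-\langle p_2,r_2\rangle_{L^2}\\
+t\int_0^1\xi\Big(\Big(\frac{r_1}{D-1},r_2\Big)^\perp\Big)\bigg\},
\end{multline}
where all four paths range over $\cQ(\R_+)$. The supremum is attained.
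\end{theorem}

In the introduction of \cite{I}, the last integral is printed with $p_1,p_2$ in place of $r_1,r_2$. This is a misprint, and \eqref{e.matrix} is the formula proved in Section~5 of that paper.

When $\xi$ depends only on the diagonal entries of its argument, one scalar path is enough. Write $\xi^*(a)=\sup_{b\in S^D_+}\{a\cdot b-\xi(b)\}\in[0,+\infty]$.

\begin{theorem}\label{t.diagonal}
In the setting of Theorem~\ref{t.matrix}, suppose that $\xi(a)$ depends only on the diagonal of $a$. For every $t>0$,
\begin{equation}\label{e.diagonal}
f(t\xi)=\sup_{p\in\cQ(\R_+)}\bigg\{\psi(p\,\id)-t\int_0^1\xi^*\Big(\frac{p\,\id}{t}\Big)\bigg\},
\end{equation}
and the supremum is attained. The maximizer is unique, unless both $P_1=\delta_0$ and $\nabla\xi(0)\ne0$.
\end{theorem}

The degenerate exception is not mentioned in \cite{I}, but it is necessary. For instance, if $P_1=\delta_0$ and $\xi(a)=\operatorname{tr}a$, then every path bounded by $t$ is optimal.

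Both formulas follow quickly from the next statement, in which permutations play no special role.

\begin{theorem}\label{t.symmetry}
Every admissible $\xi$ has a Parisi path $p$ such that $gpg^*=p$ for all symmetries $g$ of $(\xi,P_1)$.
\end{theorem}

\subsection{Motivations and earlier work}

A unique maximizer inherits the symmetries of the functional that it maximizes. We add to $\xi$ a small rotation-invariant term which makes the Parisi path unique, and then let this term go to zero. To prove uniqueness, we test the Parisi formulas of two nearby models with two Parisi paths, and compare the results by the Cauchy--Schwarz inequality.

The plan of perturbing symmetrically and then removing the perturbation is due to Bates and Sohn \cite{BS}, who used a generic covariance to treat the balanced Potts model. Theirs is the closest argument to ours. The earlier proofs, and ours, differ in how symmetry reaches the optimizer.

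\begin{itemize}
\item In \cite{BS}, it passes through the differentiability of the Parisi formula, the Ghirlanda--Guerra identities, synchronization, and a second run of the Aizenman--Sims--Starr scheme.
\item Chen \cite{C1} treats the corrected Potts model by adding an external field indexed by a cascade. He then uses a result of \cite{CM} which identifies an optimizer of this enriched model as a limit of conditional overlaps.
\item Issa \cite{I} uses that the enriched limit free energy is Gateaux differentiable and solves a Hamilton--Jacobi equation \cite{CM}. He restricts the equation to invariant paths, and identifies its solution by finite-dimensional approximation and the comparison principle for viscosity solutions.
\item The shortest route that we know in the literature is to quote \cite[Theorem~1.3]{CI}, where Chen and Issa prove uniqueness for strictly convex, superlinear models enriched by a uniformly increasing path. That theorem again rests on the Gateaux differentiability of the enriched limit free energy.
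\end{itemize}
Here Lemma~\ref{l.key} replaces all of these tools. Several of them enter the known proofs of Theorem~\ref{t.parisi}, but we use only its statement, without enrichment. We never differentiate $\psi$ or the free energy.

The ingredients of Section~\ref{s.generic} have their own history. Talagrand \cite{T} recovered the Parisi measure of a generic scalar model from its moments. Playing convexity in the inverse temperatures against the variational formula is the argument of Panchenko \cite{P1}; see also \cite[Section~3.7]{P2}. With the self-overlap correction, this convexity holds up to a second-order error, as in the semi-concavity estimates of \cite[Section~3]{CM}. The device of freezing the argument of $\psi$ while the model varies appears in \cite{CI}. Perturbations built from quadratic forms of the overlap appear in \cite{P3}.

For the uniqueness in Theorem~\ref{t.diagonal}, Issa quotes a strict convexity theorem of Chen \cite{C2}. We prove the case that is needed, by the stochastic control method of Auffinger and Chen \cite{AC} and of Jagannath and Tobasco \cite{JT}. Our only change is to make the inequality quantitative, so that it suffices to treat step functions, for which the Parisi PDE is solved explicitly.

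For convex multi-species models, uniqueness among all paths is proved in \cite{CIM}. That setting includes neither off-diagonal interactions nor spins with dependent coordinates. We do not revisit the bounds for nonconvex models in \cite[Section~7]{I}. The limit free energy of such models has since been identified in \cite{BCHIM}.

\subsection{Organization of the paper}

Section~\ref{s.functional} recalls basic properties of the Parisi functional. Section~\ref{s.generic} proves uniqueness for the perturbed model. In Section~\ref{s.invariant} we deduce Theorem~\ref{t.symmetry} and the formulas \eqref{e.matrix} and \eqref{e.diagonal}. Section~\ref{s.uniqueness} proves the uniqueness assertion of Theorem~\ref{t.diagonal}.

\section{The Parisi functional}\label{s.functional}

Let $q\in\cQ$ be a step path, equal to $q_k$ on $[u_k,u_{k+1})$, where $0=u_0<\dots<u_{K+1}=1$. Put $q_{-1}=0$, and let $z_k$ be a centered Gaussian vector with covariance $2(q_k-q_{k-1})$. Define
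\begin{equation}\label{e.psi}
\begin{aligned}
\phi_{K+1}(x)&=\log\int\exp(x\cdot\sigma-\sigma\cdot q_K\sigma)\d P_1(\sigma),\\
\phi_k(x)&=\frac1{u_k}\log\E\exp\big(u_k\phi_{k+1}(x+z_k)\big)\qquad(1\le k\le K),\\
\psi(q)&=-\E\,\phi_1(z_0).
\end{aligned}
\end{equation}
This recursion is equivalent to the definition by Poisson--Dirichlet cascades used in \cite{I}; see \cite[Section~2.3]{P2}.

Two standard facts are needed to make sense of $\sP_\xi$. First, by \cite[Proposition~3.1]{CM}, $\psi$ extends to $\cQ$ with
\begin{equation}\label{e.lip}
|\psi(q)-\psi(q')|\le|q-q'|_{L^1}.
\end{equation}
Second, $0\le\nabla\xi(a)\le\nabla\xi(b)$ whenever $\xi$ is admissible and $0\le a\le b$; see \cite[Section~6]{M} or \cite[Lemma~2.1]{BCHIM}. Hence $\nabla\xi(p)\in\cQ$ for $p\in\cQ$. These two facts and Theorem~\ref{t.parisi} are the only results on spin glasses that we assume.

\begin{proposition}\label{p.basic}
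Let $\xi$ and $\eta$ be admissible.
\begin{enumerate}
\item If $p\in\cQ$ and $q=\nabla\xi(p)$, then
\[
\sP_\xi(p)=\psi(q)-\int_0^1\xi^*(q)=\inf_{r\in\cQ}\cJ_\xi(q,r)\le f(\xi).
\]
\item The set $\cQ_{\le1}$ is compact in $L^1$, and $(\eps,p)\mapsto\sP_{\xi+\eps\eta}(p)$ is continuous on $\R_+\times\cQ_{\le1}$.
\item If $g$ is a symmetry of $(\xi,P_1)$ and $p\in\cQ$, then $\nabla\xi(gpg^*)=g\nabla\xi(p)g^*$ and $\sP_\xi(gpg^*)=\sP_\xi(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $a\in S^D_+$, convexity shows that $b\mapsto\nabla\xi(a)\cdot b-\xi(b)$ is maximal over $S^D_+$ at $b=a$. This gives both equalities. The inequality follows from \eqref{e.supinf}.

(2) A path $p$ is linearly determined by the nondecreasing functions $v\cdot pv$, where $v$ runs over the sums of two vectors of the canonical basis. Compactness thus follows from Helly's selection theorem and dominated convergence. Continuity follows from \eqref{e.lip}, since $\xi$, $\eta$ and their gradients are Lipschitz on the unit ball.

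(3) The first identity is the chain rule. Since $g$ preserves $P_1$, we have $\psi(gqg^*)=\psi(q)$ for step paths by \eqref{e.psi}, and then for all paths by \eqref{e.lip}. The second identity follows.
\end{proof}

\section{Uniqueness of the Parisi path after perturbation}\label{s.generic}

The following lemma is the heart of the paper.

\begin{lemma}\label{l.key}
Let $\xi=\chi+\zeta$, where $\chi$ and $\zeta$ are admissible and $\chi$ is strongly convex on $S^D_+$. Any two Parisi paths $p,p'$ of $\xi$ satisfy
\[
\int_0^1\zeta(p)=\int_0^1\zeta(p').
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, consider the admissible function
\[
\xi_s=\chi+(1+s)^2\zeta=\xi+\lambda\zeta,\qquad\lambda=2s+s^2.
\]
Below, $C$ denotes constants that depend on neither $s$ nor $N$.

\smallskip
\noindent\emph{Step 1.} We show that
\begin{equation}\label{e.upper}
f(\xi_s)+f(\xi_{-s})\le2f(\xi)+Cs^2.
\end{equation}
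Take $H_N^\chi$ and $H_N^\zeta$ independent. The exponent in \eqref{e.F} for $\xi_s$ can be realized as
\[
K_s(\sigma)=\sqrt2\big(H_N^\chi(\sigma)+(1+s)H_N^\zeta(\sigma)\big)-N\xi_s(\sigma\sigma^*/N).
\]
Then $K_0=\frac12(K_s+K_{-s})+Ns^2\zeta(\sigma\sigma^*/N)$, and $|\sigma\sigma^*/N|\le1$ on the support of $P_N$. By the Cauchy--Schwarz inequality,
\[
\Big(\int e^{K_0}\d P_N\Big)^2\le e^{CNs^2}\int e^{K_s}\d P_N\int e^{K_{-s}}\d P_N.
\]
Applying $-\frac1N\E\log$ and letting $N\to\infty$ gives \eqref{e.upper}.

\smallskip
\noindent\emph{Step 2.} We show that every Parisi path $p$ of $\xi$ satisfies
\begin{equation}\label{e.lower}
f(\xi_s)\ge f(\xi)+2s\int_0^1\zeta(p)-Cs^2.
\end{equation}
Since $\chi$ is strongly convex and $\zeta$ is convex, there is $c>0$, independent of $s$, such that for all $a,b\in S^D_+$,
\begin{align*}
\xi_s(b)&\ge\xi_s(a)+\nabla\xi_s(a)\cdot(b-a)+c|b-a|^2\\
&\ge\xi(a)+\nabla\xi(a)\cdot(b-a)+\lambda\zeta(a)-\frac{\lambda^2}{4c}|\nabla\zeta(a)|^2.
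\end{align*}
The second line comes from completing the square. Given $r\in\cQ$, take $a=p(u)$ and $b=r(u)$, and integrate in $u$. As $|p|\le1$, we get
\[
\cJ_{\xi_s}(\nabla\xi(p),r)\ge\sP_\xi(p)+2s\int_0^1\zeta(p)-Cs^2,
\]
with $C$ independent of $r$. Now \eqref{e.lower} follows from \eqref{e.supinf} for $\xi_s$, tested with $q=\nabla\xi(p)$.

\smallskip
\noindent\emph{Step 3.} Add \eqref{e.lower} for $(s,p)$ to \eqref{e.lower} for $(-s,p')$, and compare with \eqref{e.upper}. This yields
\[
s\int_0^1\big(\zeta(p)-\zeta(p')\big)\le Cs^2\qquad\text{for all }s\in[-1,1].
\]
Letting $s\to0$ from both sides shows that the integral vanishes.
\end{proof}

Let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S$ of $\R^D$. Our perturbation is
\begin{equation}\label{e.eta}
\eta(a)=\int_{\mathbb S}\big(e^{v\cdot av}-1\big)\d\nu(v).
\end{equation}
It satisfies $\eta\ge0$ on $S^D_+$, and $\eta(gag^*)=\eta(a)$ for every orthogonal $g$.

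\begin{proposition}\label{p.generic}
The function $\eta$ is admissible. For every admissible $\xi$ and every $\eps>0$, the function $\xi+\eps\eta$ has exactly one Parisi path.
\end{proposition}

\begin{proof}
For an integer $k\ge1$ and a Borel set $A\subseteq\mathbb S$, let
\[
\zeta_{k,A}(a)=\frac1{k!}\int_A(v\cdot av)^k\d\nu(v).
\]
This polynomial is convex on $S^D_+$. The kernel $(\sigma,\tau)\mapsto v\cdot\sigma\tau^*v=(\sigma^*v)\cdot(\tau^*v)$ is positive semi-definite, and so are its powers and their mixtures. Hence $\zeta_{k,A}$ is admissible. For the same reasons, so are
\[
\eta=\sum_{j\ge1}\zeta_{j,\mathbb S}
\qquad\text{and}\qquad
\eta-\zeta_{k,A}=\zeta_{k,\mathbb S\setminus A}+\sum_{j\ne k}\zeta_{j,\mathbb S}.
\]
The quadratic form $\zeta_{2,\mathbb S}$ is positive definite on $S^D$, so $\eta$ is strongly convex on $S^D_+$. In particular, $\xi+\eps\eta$ has a Parisi path, by \eqref{e.classical} and Proposition~\ref{p.basic}(2).

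Let $p,p'$ be two Parisi paths. Lemma~\ref{l.key}, with
\[
\zeta=\tfrac\eps2\zeta_{k,A},\qquad\chi=\xi+\tfrac\eps2\eta+\tfrac\eps2(\eta-\zeta_{k,A}),
\]
shows that the two sides of
\begin{equation}\label{e.moments}
\int_0^1\big(v\cdot p(u)v\big)^k\d u=\int_0^1\big(v\cdot p'(u)v\big)^k\d u
\end{equation}
have the same $\nu$-integral over every $A$. Both sides are continuous in $v$, so \eqref{e.moments} holds for all $v\in\mathbb S$ and $k\ge1$. The bounded functions $v\cdot pv$ and $v\cdot p'v$ therefore have the same law under the Lebesgue measure. They are nondecreasing and right-continuous, so they are equal. Since $v$ is arbitrary, $p=p'$.
\end{proof}

\section{Invariant optimizers}\label{s.invariant}

\subsection{Removing the perturbation}

\begin{proof}[Proof of Theorem~\ref{t.symmetry}]
Let $p_\eps$ be the Parisi path of $\xi+\eps\eta$. A symmetry $g$ of $(\xi,P_1)$ is also a symmetry of $(\xi+\eps\eta,P_1)$. By Proposition~\ref{p.basic}(3) and uniqueness, $gp_\eps g^*=p_\eps$.

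Along some sequence $\eps\to0$, the paths $p_\eps$ converge in $L^1$ to a path $p\in\cQ_{\le1}$, which is again fixed by every symmetry. Along this sequence, by Proposition~\ref{p.basic}(2),
\[
\sP_\xi(p)=\lim\sP_{\xi+\eps\eta}(p_\eps)=\lim f(\xi+\eps\eta)\ge f(\xi).
\]
The last inequality follows from \eqref{e.supinf}, because $\eta\ge0$ on $S^D_+$. By Proposition~\ref{p.basic}(1), $p$ is a Parisi path.
\end{proof}

\subsection{The formulas for permutation-invariant models}

In the rest of the paper, $(\xi,P_1)$ is permutation-invariant. The function $t\xi$ is admissible for $t\ge0$, and $(t\xi)^*=t\xi^*(\cdot/t)$ for $t>0$. We may thus take $t=1$.

Let $\cQ^{\rm inv}$ be the set of paths in $\cQ$ that are fixed under conjugation by all permutation matrices. Let $\bar p$ be given by Theorem~\ref{t.symmetry}, and put $\bar q=\nabla\xi(\bar p)$. By Proposition~\ref{p.basic}, $\bar q\in\cQ^{\rm inv}$. Moreover, for every $q\in\cQ$,
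\begin{equation}\label{e.chain}
\psi(q)-\int_0^1\xi^*(q)\le\inf_{r\in\cQ}\cJ_\xi(q,r)\le f(\xi),
\quad\text{with equalities at }q=\bar q.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.matrix}]
Let $q\in\cQ^{\rm inv}$. Replacing $r\in\cQ$ by the average of $grg^*$ over all permutation matrices $g$ leaves $\langle q,r\rangle_{L^2}$ unchanged. By convexity, it does not increase $\int_0^1\xi(r)$. Hence \eqref{e.chain} gives
\[
f(\xi)=\max_{q\in\cQ^{\rm inv}}\inf_{r\in\cQ^{\rm inv}}\cJ_\xi(q,r).
\]
An invariant matrix is constant on the diagonal and constant off the diagonal. It is therefore a linear combination of $\id-\mathbf 1_D/D$ and $\mathbf 1_D/D$, which are complementary orthogonal projections of ranks $D-1$ and $1$. Such a combination lies in $S^D_+$ exactly when both coefficients are nonnegative. We can thus parametrize $q,r\in\cQ^{\rm inv}$ as
\[
q=(p_1,p_2)^\perp,\qquad r=\Big(\frac{r_1}{D-1},r_2\Big)^\perp,\qquad p_1,p_2,r_1,r_2\in\cQ(\R_+).
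\]
Then $\langle q,r\rangle_{L^2}=\langle p_1,r_1\rangle_{L^2}+\langle p_2,r_2\rangle_{L^2}$, and we obtain \eqref{e.matrix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.diagonal}, formula and existence]
If $\xi$ depends only on the diagonal, then $\nabla\xi$ takes diagonal values. So $\bar q$ is diagonal and invariant, which means that $\bar q=p\,\id$ for some $p\in\cQ(\R_+)$. By \eqref{e.chain}, formula \eqref{e.diagonal} holds and $p$ is a maximizer.
\end{proof}

\section{Uniqueness in the diagonal case}\label{s.uniqueness}

Fix $T>0$, and let $\mathcal M$ be the set of distribution functions of probability measures on $[0,T]$. To a path $p\in\cQ(\R_+)$ bounded by $T$, associate
\[
m_p(s)=\operatorname{Leb}\{u\in[0,1):p(u)\le s\}.
\]
This is a bijection onto $\mathcal M$ which preserves $L^1$ distances and step functions. Set $\Psi(m_p)=-\psi(p\,\id)$. The next proposition is a quantitative form of the strict convexity proved in \cite{AC,JT,C2}.

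\begin{proposition}\label{p.convex}
Suppose that $P_1$ is not a Dirac mass. There is $c>0$, depending only on $P_1$ and $T$, such that for all $m_0,m_1\in\mathcal M$,
\begin{equation}\label{e.convex}
\Psi(m_0)+\Psi(m_1)-2\Psi\Big(\frac{m_0+m_1}2\Big)\ge c\Big(\int_0^Th^2\Big)^2,
\end{equation}
where $h(s)=\int_s^T(m_1-m_0)$.
\end{proposition}

\begin{proof}
Both sides are continuous in $L^1$ by \eqref{e.lip}, so we may assume that $m_0$ and $m_1$ are step functions. Let $B$ be a standard Brownian motion in $\R^D$, and let
\[
\phi(x)=\log\int\exp\big(x\cdot\sigma-T|\sigma|^2\big)\d P_1(\sigma).
\]

\noindent\emph{Step 1.} We show that, for every step function $m\in\mathcal M$,
\begin{equation}\label{e.control}
\Psi(m)=\max_\alpha\E\Big[\phi(X_T)-\int_0^Tm|\alpha|^2\Big],
\qquad X_s=\sqrt2B_s+2\int_0^sm\alpha,
\end{equation}
where $\alpha$ ranges over progressively measurable processes in the unit ball of $\R^D$.

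We solve
\begin{equation}\label{e.pde}
\partial_s\Phi+\Delta\Phi+m|\nabla\Phi|^2=0,\qquad\Phi(T,\cdot)=\phi,
\end{equation}
backward in time. If $m=u$ on $[s,s')$, we set
\[
\Phi(s,x)=\frac1u\log\E\exp\big(u\,\Phi(s',x+\sqrt2B_{s'-s})\big),
\]
read as a plain expectation when $u=0$. Differentiating under the expectation shows inductively that $|\nabla\Phi|\le1$, and that the spatial derivatives of each positive order are bounded and continuous.

Write $m=m_p$. On $[\max p,T]$ we have $m=1$, and the formula for $\Phi$ simply replaces $T$ by $s$ in the definition of $\phi$. The remaining intervals reproduce \eqref{e.psi}. Thus $\Phi(0,0)=\Psi(m)$. By It\^o's formula and \eqref{e.pde},
\[
\E\Big[\phi(X_T)-\int_0^Tm|\alpha|^2\Big]=\Phi(0,0)-\E\int_0^Tm(s)\,|\alpha_s-\nabla\Phi(s,X_s)|^2\d s.
\]
The choice $\alpha_s=\nabla\Phi(s,X_s)$ is possible, since the resulting equation for $X$ has a bounded drift that is Lipschitz in space. This proves \eqref{e.control}.

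\smallskip
\noindent\emph{Step 2.} We bound from below the left-hand side $\Gamma$ of \eqref{e.convex}. From now on, $\Phi$, $\alpha$ and $X$ are the solution, the optimal control and the trajectory just constructed for $m=(m_0+m_1)/2$. Put $Y=\int_0^T(m_1-m_0)\alpha$, so that $|Y|\le T$. Using this same control in \eqref{e.control} for $m_0$ and $m_1$, we get
\[
\Gamma\ge\E\big[\phi(X_T-Y)+\phi(X_T+Y)-2\phi(X_T)\big].
\]
The covariance matrix of $P_1$ has a unit eigenvector $e$ with eigenvalue $\kappa>0$. The Hessian $\nabla^2\phi(x)$ is the covariance matrix of a probability measure whose density with respect to $P_1$ is at least $\exp(-2|x|-T)$. Since $\operatorname{Var}Z=\min_{z\in\R}\E(Z-z)^2$, it follows that $\nabla^2\phi(x)\ge\kappa\exp(-2|x|-T)\,ee^*$. On the segment from $X_T-Y$ to $X_T+Y$ we have $|x|\le\sqrt2|B_T|+3T$, and so
\begin{equation}\label{e.hessian}
\nabla^2\phi\ge W\,ee^*,\qquad\text{where } W=\kappa\exp\big(-2\sqrt2|B_T|-7T\big).
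\end{equation}
Taylor's formula, then the Cauchy--Schwarz inequality and $|Y|\le T$, give
\begin{equation}\label{e.gap}
\Gamma\ge\E\big[W(e\cdot Y)^2\big]\ge\frac{\big(\E[(e\cdot Y)^2]\big)^2}{T^2\,\E[W^{-1}]}.
\end{equation}

\smallskip
\noindent\emph{Step 3.} We show that
\begin{equation}\label{e.variance}
\E[(e\cdot Y)^2]\ge2(\E W)^2\int_0^Th^2.
\end{equation}
Let $L=\partial_s+\Delta+2m\nabla\Phi\cdot\nabla$. Differentiating \eqref{e.pde} once and twice in the direction $e$ gives
\[
L\partial_e\Phi=0,\qquad L\partial_e^2\Phi=-2m|\nabla\partial_e\Phi|^2\le0.
\]
By It\^o's formula, $M_s=e\cdot\alpha_s$ satisfies $\mathrm dM_s=\sqrt2\,\nabla\partial_e\Phi(s,X_s)\cdot\mathrm dB_s$, and $\partial_e^2\Phi(s,X_s)$ is a supermartingale. In view of \eqref{e.hessian},
\[
\E\,\partial_e^2\Phi(s,X_s)\ge\E\,\partial_e^2\phi(X_T)\ge\E W.
\]
Integration by parts gives $e\cdot Y=h(0)M_0+\int_0^Th\d M$, and $M_0$ is deterministic. By the It\^o isometry and Jensen's inequality,
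\[
\E[(e\cdot Y)^2]\ge2\int_0^Th(s)^2\,\E\big[(\partial_e^2\Phi(s,X_s))^2\big]\d s\ge2(\E W)^2\int_0^Th^2.
\]
This is \eqref{e.variance}. The numbers $\E W$ and $\E[W^{-1}]$ are positive, finite and independent of $m_0,m_1$. So \eqref{e.gap} and \eqref{e.variance} prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.diagonal}, uniqueness]
Recall that $t=1$. Suppose first that $P_1$ is not a Dirac mass. Let $p_0,p_1$ be maximizers in \eqref{e.diagonal}, choose $T>0$ bounding both, and define $p$ by $m_p=(m_{p_0}+m_{p_1})/2$. The term
\[
\int_0^1\xi^*(p\,\id)=\int_{[0,T]}\xi^*(s\,\id)\d m_p(s)
\]
is the average of the corresponding terms for $p_0$ and $p_1$, which are finite. If $p_0\ne p_1$, then the function $h$ in Proposition~\ref{p.convex} is not identically zero. The path $p$ then gives a strictly larger value in \eqref{e.diagonal}, a contradiction.

Suppose now that $P_1=\delta_x$, and let $a=|x|^2\id/D$. The recursion \eqref{e.psi} gives $\psi(p\,\id)=|x|^2\int_0^1p$, so the functional in \eqref{e.diagonal} is
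\[
\int_0^1\big(p(u)\,\id\cdot a-\xi^*(p(u)\,\id)\big)\d u.
\]
The integrand is at most $\xi(a)$. Equality holds exactly when $a$ maximizes the concave function $b\mapsto p(u)\operatorname{tr}b-\xi(b)$ over $S^D_+$. The matrix $\nabla\xi(a)$ is diagonal and invariant, so it equals $\lambda\,\id$ for some $\lambda\ge0$. If $x\ne0$, then $a$ is interior to $S^D_+$ and the condition for equality reads $p(u)=\lambda$. If $x=0$, it reads $p(u)\le\lambda$. The maximizer therefore fails to be unique precisely when $x=0$ and $\nabla\xi(0)\ne0$.
\end{proof}

\end{document}
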